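# What Does a Parameter Server Sample? Collapsed Gibbs Sampling under Value and Staleness Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models are often trained on a parameter server by Gibbs samplers that read out-of-date counts. The server can bound the size of undelivered updates (VAP) or their age (SSP), and the two choices have similar guarantees for stochastic gradient descent. We ask what distribution each choice samples, and find that they err in opposite directions. Consider $N$ tokens, two topics, a flat likelihood and prior weight $\alpha$. Synchronizing whenever the count has moved by $v$ is accurate in total variation below $v=\alpha\log N/\log\log N$, and empties a topic above it. Accuracy therefore costs $N^{1-o(1)}$ synchronizations per sweep. In contrast, delays that ignore the sampled values can only concentrate the counts. For any number of topics and a weakly informative likelihood, SSP samples a tempered posterior, whose temperature we compute from the schedule. Finally, we show that a threshold proportional to the square root of the count attains error $\epsilon$ with $O(1/\epsilon)$ synchronizations per sweep, for every $N$.

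## 1 Introduction

A parameter server lets many workers share a model without waiting for each other's updates. Its consistency model specifies how wrong a worker's view may be. Dai et al. [2] compared two such models. Value-bounded Asynchronous Parallel (VAP) limits the magnitude of the updates in transit. Stale Synchronous Parallel (SSP) [7] limits their age. They analyzed stochastic gradient descent (SGD) under both, and argued that VAP is the closer approximation to sequential execution but is expensive to enforce.

Their experiments also include collapsed Gibbs sampling for Latent Dirichlet Allocation (LDA), which that analysis does not cover. In SGD, a shrinking step size makes the updates in transit vanish. A Gibbs sampler moves whole tokens forever, so an inconsistent view can change its answer permanently.

This leaves two questions: (1) which distribution is sampled under each consistency model, and (2) how much synchronization does each need to sample the right one? Existing bounds for asynchronous Gibbs sampling [3, 4] assume weak dependence between variables and delays that ignore the sampled values. The first assumption fails for a weakly identified row of counts, and VAP violates the second by design.

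We answer both questions for one row of the count table. For two topics and a flat likelihood, we solve the VAP chain and find a sharp threshold of order $\log N/\log\log N$ for the value bound. We prove that no schedule that ignores the values can reproduce the failure above this threshold. We then identify the law sampled under SSP, and use the analysis to repair both models.

## 2 Consistency Models for Sampling

Each token carries a topic label, and the server stores how many tokens carry each label. A worker resamples a token from its view of these counts. A *sweep* is $N$ such updates. As in [2], we do not assume that workers read their own undelivered writes.

### 2.1 Value-bounded Asynchronous Parallel (VAP)

**VAP condition:** Every view differs from the true counts by less than $v$ in the maximum norm.

This is the form analyzed in [2], where $v$ decreases to zero over time. Counts are integers, so a vanishing bound eventually forces strong consistency. We therefore keep $v$ fixed. We study the laziest protocol, in which all workers share a published row that is refreshed exactly when the condition would otherwise fail. Detecting that moment is free, and we count only the synchronizations.

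### 2.2 Stale Synchronous Parallel (SSP)

**SSP condition:** A worker at clock $c$ sees every update made at clock $c-s-1$ or earlier.

Many schedules satisfy this condition. Eager SSP [2] delivers updates as early as it can, while lazy implementations wait until the bound forces a refresh. Our analysis covers both.

## 3 Theoretical Analysis

We state the results here and prove them in the appendix.

### 3.1 Collapsed Gibbs Sampling for a Row of Counts

There are $N$ tokens with labels $z_i\in\{1,\dots,K\}$, fixed weights $\ell_i(k)>0$, and a Dirichlet prior $\alpha\in(0,\infty)^K$. Write $|\alpha|=\sum_k\alpha_k$, and let $n_k$ count the tokens with label $k$. The posterior is

$$\Pi(z)\propto\prod_i\ell_i(z_i)\prod_k\Gamma(n_k+\alpha_k).$$

Given a view $\tilde n^{-i}$ of the counts with token $i$ removed, the sampler draws

$$\Pr(z_i=k)\propto\ell_i(k)\,(\tilde n^{-i}_k+\alpha_k).\tag{1}$$

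This is the sampler for mixture weights. It is also the LDA update for the tokens of one word when the document and topic-total factors are held fixed. The likelihood is *flat* if $\ell\equiv1$.

**VAP.** Take $K=2$ and a flat likelihood. Let $n$ be the true count of topic 1 and $y$ its published count. Each step picks a uniform token and applies (1). The view is the row $(y,N-y)$ with the token's current label subtracted, and a negative entry is replaced by zero.

The published count lives on a *grid* of integers. When $n$ reaches a neighboring grid point, $y$ is set to $n$. A grid of spacing $v$ is the lazy VAP protocol, and $v=1$ is the exact sampler. Let $\nu$ be the stationary law, and let $\mathrm{TV}$ be the total variation distance between $\nu$ and $\Pi$ on the whole label vector. Implied constants in the VAP results depend only on $\alpha$.

**Theorem 1** (Gibbs under VAP, sharp threshold). *Let the grid be the multiples of $v$, where $v$ divides $N$ and $2\le v\le N/8$. For $k=1,2$,*

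$$\frac{\nu(\text{topic }k\text{ has published count }0)}{\nu(N/4\le y\le 3N/4)}=\Big(\frac{v}{2\pi\alpha_k}\Big)^{v}N^{-\alpha_k}\,e^{O(\log v+v^2/N)}.\tag{2}$$

*Put $v_N=\alpha_{\min}\log N/\log\log N$ and fix $\epsilon>0$. As $N\to\infty$ with $v=o(N)$:*

*(a) If $v\le(1-\epsilon)v_N$, then $\mathrm{TV}\to0$.*

*(b) If $v\ge(1+\epsilon)v_N$, then some topic has published count zero with probability tending to one, and $\mathrm{TV}\to1$.*

*(c) If $\mathrm{TV}\le1/2$, the expected number of synchronizations per sweep is $\Theta(N/v^2)$, and hence $\Omega(N/v_N^2)$.*

*(d) If $v/\log N\to\infty$, then $\mathrm{TV}\to1$ for every shift of the grid, whether or not $v$ divides $N$.*

The posterior standard deviation of $n$ is of order $N$. Yet an error of order $\log N/\log\log N$ in the view destroys the stationary law. A topic that is published as empty attracts only a Poisson number of tokens, and nobody learns of them until $v$ are present at once.

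This trap exists beyond two topics. Take any $K$ and weights whose ratios are at most $R$. Suppose views always show at least $N/2$ tokens, and a change in a count is published only once it has size $v$. If topic $k$ starts empty, each update picks it with probability at most $2R\alpha_k/N$ until its count is published. By binomial domination and a union bound, publication occurs within $T$ sweeps with probability at most $TN(2R\alpha_k)^v/v!$. This vanishes for every polynomial $T$ once $v/v_N\to\infty$.

**SSP.** We begin with a comparison that holds for every $N$ and needs no bound on the delays. A schedule specifies the order of the token updates and, for each update, an earlier value of every other token to be read. It is *oblivious* if it is independent of the sampler's random draws.

**Theorem 2** (Gibbs under oblivious delays, convex order). *Let the likelihood be flat, let $K$ be arbitrary, and start from a sample of $\Pi$. Under any oblivious schedule, the true count vector satisfies, at all times,*

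$$\mathbb E\,\Phi(n_1,\dots,n_K)\le\mathbb E_\Pi\,\Phi(n_1,\dots,n_K)\qquad\text{for every convex }\Phi.$$

*Under bounded staleness, the same bound holds in the long run from any start.*

Taking $\Phi=(1-n_k)_+$ shows that oblivious delays never make an empty topic more likely. They never increase a variance either. To find how much they concentrate the counts, we now specify the schedule.

**SSP schedule (formal):** Each of $P$ workers splits its tokens into $B$ minibatches, giving $M=PB$ minibatches of equal size. The update $e=(p,c)$ of worker $p$ at clock $c=c(e)$ resamples its minibatch number $c\bmod B$, denoted $a(e)$. Its view contains the updates of worker $q$ through clock $c-1-d_{pq}(c)$, where the *lag* $d_{pq}(c)$ lies in $\{0,\dots,s\}$. For each minibatch $a$, let $\phi(e,a)$ be the last update of $a$ in this view; we say that $e$ *reads* it. The tokens of $a(e)$ are resampled independently by (1), each with its own visible label removed.

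The *lineage* of an update is the random walk that repeatedly moves from $e$ to $\phi(e,a)$, with $a$ uniform. Every update that it can visit is an *ancestor*. We fix $P,B,s,K,\alpha$ and the schedule, and let $N$ grow.

**Assumption 1.** The lags are oblivious and are defined for all $c\in\mathbb Z$. They are periodic, or stationary and ergodic under the shift by $B$ clocks.

**Assumption 2.** There is a constant $H'$ such that, for every $t$, any two updates with clocks in $(t-s-B,t]$ have a common ancestor with clock above $t-H'$.

**Assumption 3.** The weights are $\ell_i=1+g_i$ with $\max_i\|g_i\|\to0$. For each minibatch $a$, $\sum_{i\in a}g_i\to b_a$ and $\sum_{i\in a}g_ig_i^\top\to\Sigma_a$.

Assumption 2 prevents the computation from splitting into samplers that never communicate. It holds if $d_{pp}\equiv0$, and also for constant lags when $B\ge2$. Assumption 3 describes a row that the data inform only weakly, as with nearly duplicate topics. The log-likelihood of the topic proportions $\theta$ then tends to $\Lambda=\sum_a\Lambda_a$, where $\Lambda_a(\theta)=\langle b_a,\theta\rangle-\frac12\theta^\top\Sigma_a\theta$.

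Let $r_e$ be the probability that a lineage started in the distant future visits $e$ (Lemma A.3). Define

$$\bar r_j=\lim_{L\to\infty}\frac1L\sum_{c=1}^L\sum_p r_{p,c}^{\,j}\quad(j=1,2),\qquad\beta=\frac{2\bar r_1}{M\bar r_2}.\tag{3}$$

**Theorem 3** (Gibbs under SSP, tempered posterior). *Under Assumptions 1–3, start from any labels and let $T_N/N\to\infty$. The topic frequencies at a uniformly random clock in $\{1,\dots,T_N\}$ converge in law to*

$$\Pi_\beta(d\theta)\propto\Big[e^{\Lambda(\theta)}\prod_k\theta_k^{\alpha_k}\Big]^{\beta}\frac{d\theta}{\prod_k\theta_k}.$$

*Under the posterior $\Pi$, they converge in law to $\Pi_1$.*

The schedule thus acts through one number. It raises the likelihood to the power $\beta$ and replaces the prior $\alpha$ by $\beta\alpha$. No worker's data gain extra weight, even when some workers are consistently more stale than others.

**Theorem 4** (Gibbs under SSP, the temperature). *Under Assumptions 1 and 2,*

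$$1+\frac1{B+2s}\le\beta\le1+\frac{2s+1}{B}.$$

*If every update is read exactly $M$ times, as happens when the lags do not vary with $c$, and the mean lag is $\bar d$, then*

$$\beta=1+\frac{2\bar d+1}{B}.\tag{4}$$

In particular, no such schedule is exact. For the half-sweep minibatches used for LDA in [2], formula (4) gives $\beta=3/2$ with no lag and $\beta=5/2$ with a lag of one clock.

The histogram of lags does not determine $\beta$. With $B=1$ and $P=s+1\ge2$, each schedule below has lags uniform on $\{0,\dots,s\}$.

| Schedule | $d_{pq}(c)$ | $\beta$ |
|---|---|---|
| Workers refresh in turn | $(c-1-p)\bmod P$ | $s+2$ |
| Workers refresh together | $(c-1)\bmod P$ | $2$ |
| Workers publish in turn | $(c-1-q)\bmod P$ | $1+1/(s+1)$ |

The last schedule has a smaller $\beta$ than fully eager delivery, for which $\beta=2$. The price is that most of its updates are overwritten before anyone reads them.

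### 3.2 Comparison of VAP and SSP

The two models fail in opposite directions. VAP drives the row to an extreme, while SSP makes it too concentrated.

They also differ in cost. For fixed $s$, SSP attains $\beta\le1+\epsilon$ with $\Theta(1/\epsilon)$ clocks per sweep, independently of $N$. Its views are then wrong by order $\sqrt N$ counts. Lazy VAP must keep its views within $O(\log N)$ counts, and so synchronizes $N^{1-o(1)}$ times per sweep. For this sampler, that confirms up to logarithmic factors the argument in [2] that VAP costs as much as strong consistency.

The size of the error in a view is therefore a poor guide to the quality of the samples. Theorem 2 shows that the collapse requires delivery times that depend on the sampled values.

## 4 Repairing the Two Models

**Square-root VAP.** A count near $y$ fluctuates by about $\sqrt y$ per sweep, so a constant threshold is too coarse for small counts and wastefully fine for large ones. In the setting of Theorem 1, build the grid from $0$ by the rule

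$$y\mapsto y+\max\Big\{1,\Big\lfloor\tfrac\delta2\sqrt{\min(y,N-y)}\Big\rfloor\Big\},\tag{5}$$

stopping at $N$.

**Theorem 5** (Gibbs under square-root VAP, uniform accuracy). *There are $\delta_0,C>0$, depending only on $\alpha$, such that for all $N\ge2$ and $0<\delta\le\delta_0$, the grid (5) gives $\mathrm{TV}\le C\delta^2$ with at most $C/\delta^2$ expected synchronizations per sweep.*

**Diluted SSP.** When $\beta$ is known, its effect can be removed. Apply (1) with probability $1/\beta$. Otherwise, copy the visible label of a uniformly chosen other token.

**Corollary 6** (Gibbs under diluted SSP, correct limit). *Under the hypotheses of Theorem 3, the diluted sampler has limit $\Pi_1$.*

## 5 Related Work and Discussion

Collapsed Gibbs sampling with stale counts was introduced for LDA by Newman et al. [13], and Ihler and Newman [8] bound its error per step. Petterson and Caetano [14] communicate a count when its relative change exceeds a threshold. These works do not identify the stationary law.

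Johnson et al. [9] analyze Hogwild Gibbs sampling for Gaussian targets, and Terenin et al. [15] restore exactness with a correction step. For discrete models, De Sa et al. [4] and Daskalakis et al. [3] bound the bias in terms of the mean delay and the Dobrushin coefficient. For a flat row that coefficient is $(N-1)/(N-1+|\alpha|)$, so their long-run bounds become vacuous at delays of a constant number of tokens. Theorems 2 and 3 allow delays of several sweeps, and Theorems 1 and 5 treat delays that depend on the values.

The link to population genetics is known for the sequential sampler: Ascolani et al. [1] prove a Wright–Fisher scaling limit in the flat case. The value $\beta=2$ for $P=B=1$ and no lag is the classical factor between the Moran and Wright–Fisher models. The weights $r_e$ are reproductive values. Formula (3) and the weighted average in our proof adapt effective-size calculations for structured populations [12] and seed banks [10, 11], and a constant lag is essentially a seed-bank model. Our additions on the SSP side are the convex order, time-varying schedules with worker-specific data, and the bounds of Theorem 4. We know of no earlier counterpart to Theorems 1 and 5.

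The results concern one row with fixed weights, and do not describe the coupled rows of full LDA. The VAP theorems assume two topics, a flat likelihood and a trigger on the aggregate count. The stationary law with more topics, per-worker triggers or read-my-writes remains open. We report no experiments.

## References

1. F. Ascolani, P. Manildo, G. Zanella. A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.
2. W. Dai, A. Kumar, J. Wei, Q. Ho, G. Gibson, E. P. Xing. High-performance distributed ML at scale through parameter server consistency models. arXiv:1410.8043.
3. C. Daskalakis, N. Dikkala, S. Jayanti. HOGWILD!-Gibbs can be PanAccurate. NeurIPS, 2018.
4. C. De Sa, K. Olukotun, C. Ré. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. ICML, 2016.
5. S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
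6. S. N. Ethier, T. G. Kurtz. Coupling and ergodic theorems for Fleming–Viot processes. *Ann. Probab.*, 1998.
7. Q. Ho et al. More effective distributed ML via a stale synchronous parallel parameter server. NIPS, 2013.
8. A. Ihler, D. Newman. Understanding errors in approximate distributed latent Dirichlet allocation. *IEEE TKDE*, 2012.
9. M. Johnson, J. Saunderson, A. Willsky. Analyzing Hogwild parallel Gaussian Gibbs sampling. NIPS, 2013.
10. I. Kaj, S. Krone, M. Lascoux. Coalescent theory for seed bank models. *J. Appl. Probab.*, 2001.
11. B. Koopmann, J. Müller, A. Tellier, D. Živković. Fisher–Wright model with deterministic seed bank and selection. *Theor. Popul. Biol.*, 2017.
12. T. Nagylaki. The strong-migration limit in geographically structured populations. *J. Math. Biol.*, 1980.
13. D. Newman, A. Asuncion, P. Smyth, M. Welling. Distributed algorithms for topic models. *JMLR*, 2009.
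14. J. Petterson, T. Caetano. Scalable inference for latent Dirichlet allocation. arXiv:0909.4603.
15. A. Terenin, D. Simpson, D. Draper. Asynchronous Gibbs sampling. AISTATS, 2020.
16. S. Wright. Adaptation and selection. In *Genetics, Paleontology and Evolution*, 1949.

## 6 Appendix

Throughout, $Z=N-1+|\alpha|$, and $\asymp$ denotes equality up to bounded factors.

### The VAP chain

Both $\nu$ and $\Pi$ are invariant under permutations of the tokens. Hence $\mathrm{TV}$ equals the distance between the two laws of $n$, which we write as $\nu(n)$ and $\Pi(n)$. The latter is beta-binomial, so

$$\frac{\Pi(n+1)}{\Pi(n)}=\frac{(N-n)(n+\alpha_1)}{(n+1)(N-n-1+\alpha_2)},\qquad\Pi(n)\asymp N^{-\alpha_1}(n+1)^{\alpha_1-1}\quad(n\le 3N/4).\tag{6}$$

Given $y$, the count moves up with probability $U_y(n)/(NZ)$ and down with probability $D_y(n)/(NZ)$, where

$$U_y(n)=(N-n)(y+\alpha_1),\qquad D_y(n)=n(N-y+\alpha_2).$$

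The only exceptions are $D_0$ and $U_N$, which gain a factor $Z/(Z+1)$ from the replacement of negative entries.

Let $y^-<y<y^+$ be consecutive grid points. Define $w_y(y)=1$ and $w_y(n+1)/w_y(n)=U_y(n)/D_y(n+1)$. Put

$$\gamma_y(n)=w_y(n)U_y(n),\qquad R_y^+=\sum_{n=y}^{y^+-1}\frac1{\gamma_y(n)},\qquad R_y^-=\sum_{n=y^-}^{y-1}\frac1{\gamma_y(n)}.$$

Let $h_y(n)=(R_y^+)^{-1}\sum_{t=n}^{y^+-1}1/\gamma_y(t)$ for $n\ge y$, and $h_y(n)=(R_y^-)^{-1}\sum_{t=y^-}^{n-1}1/\gamma_y(t)$ for $n\le y$. On a side with no neighboring grid point, set $h_y=1$.

**Lemma A.1.** *The stationary law is $\nu(y,n)=A_yw_y(n)h_y(n)$, where the constants $A_y$ satisfy $A_y/R_y^+=A_{y^+}/R_{y^+}^-$. The expected number of synchronizations per sweep is $(2/Z)\sum_yA_y/R_y^+$, summed over the grid points that have an upper neighbor.*

*Proof.* Multiply all transition probabilities by $NZ$. For $n\ge y$, the net flow from $(y,n)$ to the next higher count is

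$$A_y\gamma_y(n)\big(h_y(n)-h_y(n+1)\big)=A_y/R_y^+.$$

This does not depend on $n$, and it ends in the state $(y^+,y^+)$. Likewise, a constant flow $A_y/R_y^-$ runs down to $(y^-,y^-)$. So every state with $n\ne y$ is balanced, and the condition on $A$ balances the states $(y,y)$. The chain is irreducible, so this is its stationary law. Summing the flows in both directions gives the synchronization rate. ∎

Put $\rho_y=A_y/\Pi(y)$ and $\kappa(j)=(2j+1)\log(1+1/j)-2$. We have $0<\kappa(j)=O(j^{-2})$ for $j\ge1$. Summation by parts and Stirling's formula give

$$\sum_{j=1}^{J-1}\kappa(j)=(2J+1)\log J-2\log J!-2(J-1)=2-\log2\pi+O(1/J).\tag{7}$$

**Lemma A.2.** *Let $y$ and $y'=y+v$ be adjacent grid points, and let $m=\min(y,N-y')$. If $v=1$, then $\rho_{y'}=\rho_y$. If $m\ge v$, then:*

*(a) $\log(\rho_{y'}/\rho_y)=O(v^3/m^2)$.*

*(b) If $y'\le N/2$ and $j=y/v$, then $\log(A_{y'}/A_y)=-v\kappa(j)+O(1/j+v^3/N^2)$.*

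*(c) If $v^2\le m$, then $\nu(n)=\rho_y\Pi(n)e^{O(v^2/m)}$ for $y\le n\le y'$, and $A_y/R_y^+\asymp A_yNm/v$.*

*Proof.* With sums over $0\le k<v$, the definitions give

$$\frac{A_{y'}}{A_y}=\frac{R^-_{y'}}{R^+_y}=\frac{U_y(y)}{D_{y'}(y')}\cdot\frac{\sum_ke^{\xi'_k}}{\sum_ke^{\xi_k}},\tag{8}$$

where, away from the two exceptional rates,

$$\xi_k=\sum_{l=1}^k\log\frac{(y+l)(N-y+\alpha_2)}{(y+\alpha_1)(N-y-l)},\qquad\xi'_k=\sum_{l=1}^k\log\frac{(y'+\alpha_1)(N-y'+l)}{(y'-l)(N-y'+\alpha_2)}.$$

For $v=1$, (8) agrees with (6). Now let $m\ge v$. Both $\xi_k$ and $\xi'_k$ are $O(v^2/m)$. Set

$$\omega=\frac{\alpha_1}y-\frac{\alpha_2}{N-y},\qquad S_k(t)=\sum_{l=1}^k\log\Big(1+\frac{l(v-l)}{t(t+v)}\Big).$$

The identity $(t+l)(t+v-l)=t(t+v)+l(v-l)$ yields

$$\xi'_k-\xi_k=2k\omega-S_k(y)+S_k(N-y')+O(v^2/m^2).\tag{9}$$

Also,

$$\log\frac{U_y(y)}{D_{y'}(y')}=\omega-\frac vy+\frac v{N-y}+O(v^2/m^2).\tag{10}$$

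By Jensen's inequality, the logarithm of the ratio of sums in (8) lies between two averages of (9). One has weights proportional to $e^{\xi_k}$, and the other has weights proportional to $e^{\xi'_k}$. It suffices to estimate both averages.

(a) Under either weighting, $\mathbb Ek=(v-1)/2+O(v^3/m)$. Moreover $\omega=O(1/m)$, and both $S_k$ terms are $O(v^3/m^2)$. Hence

$$\log(A_{y'}/A_y)=v\omega-\frac vy+\frac v{N-y}+O(v^3/m^2).$$

By (6), $\log(\Pi(y')/\Pi(y))$ has the same expansion.

(b) Here $m=y$. The expression (10) and the term $2k\omega$ are $O(1/j)$, and $S_k(N-y')=O(v^3/N^2)$. With $q=v-1-k$,

$$0\le S_{v-1}(y)-S_k(y)\le\frac{q^2}{vj^2}.$$

If $j\ge v$, this is at most $1/j$.

Suppose $j<v$. Dropping $\alpha_1$ and $\alpha_2$ changes $\xi_k$ and $\xi'_k$ by $O(1)$. Afterwards, each $l$th summand lies between $l/(y+v)$ and $2/j$. So $\xi_{v-1}-\xi_k$ and $\xi'_{v-1}-\xi'_k$ lie between $q/(4j)-O(1)$ and $2q/j+O(1)$. Under either weighting, therefore, $\mathbb Eq^2=O(j^2)$, and the average of $S_{v-1}(y)-S_k(y)$ is $O(1/v)=O(1/j)$.

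Finally, Stirling's formula gives

$$S_{v-1}(y)=2\log\frac{(y'-1)!}{y!}-(v-1)\log(yy')=v\kappa(j)+O(1/y).$$

(c) On $[y,y']$, the following hold up to factors $e^{O(v^2/m)}$:

$$w_y=w_{y'}=1,\quad h_y(n)=\frac{y'-n}v,\quad h_{y'}(n)=\frac{n-y}v,\quad A_{y'}=A_y,\quad\Pi(n)=\Pi(y).$$

Add $\nu(y,n)$ and $\nu(y',n)$ to get the first claim. The second follows from $R_y^+\asymp v/U_y(y)$. ∎

### Theorem 1 (Gibbs under VAP, sharp threshold)

*Proof.* Let $W_y$ be the probability that the published count is $y$, and let $W_{\rm mid}$ be the denominator of (2). Let $y_*$ be the largest grid point not exceeding $N/2$, and put $\rho_*=\rho_{y_*}$. Summing Lemma A.2(a) gives

$$\rho_y=\rho_*\exp O\Big(\frac{v^2}{\min(y,N-y)}\Big)\qquad(v\le y\le N-v).\tag{11}$$

For such $y$, we have $h_y\le1$ and $w_y\le\max\{(1+\alpha_1/y)^v,(1+\alpha_2/(N-y))^v\}=O(1)$. Thus

$$A_y\le W_y\le CvA_y,\qquad W_{\rm mid}=\rho_*e^{O(\log v+v^2/N)}.\tag{12}$$

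Since $w_0(k)\le C^k/k!$, we also have $W_0\asymp A_0$.

*Formula (2).* Write $\approx$ for equality up to a factor $e^{O(\log v+v^2/N)}$. Let $y_1=\min(v^3,y_*)$. By (6) and (11), $A_{y_1}\approx\rho_*N^{-\alpha_1}$. Summing Lemma A.2(b) over $1\le j<y_1/v$ and using (7) gives

$$A_v\approx(e^2/2\pi)^vA_{y_1}.$$

For the first gap,

$$NR_0^+\approx\sum_{k<v}\frac{k!}{\alpha_1^k}\approx\Big(\frac v{e\alpha_1}\Big)^v,\qquad NR_v^-\approx\sum_{k<v}\prod_{l=1}^k\frac{v+\alpha_1}{v-l}\approx e^v.$$

Hence $A_0=A_vR_0^+/R_v^-\approx(v/2\pi\alpha_1)^vN^{-\alpha_1}\rho_*$. With (12), this is (2) for $k=1$. Exchanging the topics gives $k=2$.

*Part (b).* By (11) and (12), the grid points other than $0$ and $N$ have total mass at most $e^{O(v)}W_{\rm mid}$. By (2),

$$W_0+W_N\ge W_{\rm mid}\exp\big(v\log v-\alpha_{\min}\log N-O(v)\big).$$

Since $v_N\log v_N\sim\alpha_{\min}\log N$, the second quantity dominates, and $W_0+W_N\to1$. Then $\min(n,N-n)<v=o(N)$, an event whose posterior probability tends to zero.

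*Parts (a) and (c).* By (b), we may assume $v\le2v_N$, so that $e^{O(v)}=N^{o(1)}$. Lemma A.2(c) and (11) give

$$\nu(n)=(1+o(1))\rho_*\Pi(n)\qquad(\sqrt N\le n\le N-\sqrt N),\tag{13}$$

and this range has posterior probability tending to one. Grid points other than $0$ and $N$ that lie within $2\sqrt N$ of an end have total mass at most $\rho_*N^{-\alpha_{\min}/2+o(1)}$. If $v\le(1-\epsilon)v_N$, then (2) gives $W_0+W_N=o(\rho_*)$. Hence $\rho_*\to1$, which proves (a).

If $\mathrm{TV}\le1/2$, then (13) gives $\rho_*\asymp1$. By Lemmas A.1 and A.2(c), gaps with $m\ge\sqrt N$ contribute $\Theta(N/v^2)$ synchronizations per sweep. Any other gap has flow $O(N^2A_y)$, where $y$ is an endpoint of the gap other than $0$ and $N$. These gaps together contribute at most $N^{1-\alpha_{\min}/2+o(1)}=o(N/v^2)$. This proves (c).

*Part (d).* Fix $\eta>0$, and let $y_0$ be the grid point in $[v,2v)$. For a grid point $y\in[\eta N,N/2]$, Lemma A.2(b) and the positivity of $\kappa$ give

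$$\log(A_y/A_{y_0})\le-cv+O(\log N+v^2/N)$$

for an absolute constant $c>0$. As $A_{y_0}\le1$ and $W_y\le CvA_y$, these grid points have total mass tending to zero. The same holds for $[N/2,(1-\eta)N]$. Since $\eta$ is arbitrary, $\mathrm{TV}\to1$. ∎

### Theorem 5 (Gibbs under square-root VAP, uniform accuracy)

*Proof.* Write $t(n)=\min(n,N-n)$. Every gap of (5) has length $v\ge\frac\delta4\sqrt{t(y)}$. A gap with $v\ge2$ also has $m\ge t(y)/2$ and $v^2\le\delta^2m$.

By Lemma A.2, $\log\rho$ is unchanged across a unit gap and changes by $O(\delta^2v/m)$ across any other gap. Sum these changes from the middle of the grid, and apply Lemma A.2(c) inside the gaps. This gives

$$\nu(n)=\rho_*\Pi(n)e^{E(n)},\qquad|E(n)|\le C\delta^2\lambda(n),\qquad\lambda(n)=1+\log\frac N{1+t(n)}.$$

By (6), $\Pi(\lambda>u)\le Ce^{-\alpha_{\min}u}$. For small $\delta$ it follows that $\mathbb E_\Pi|e^E-1|=O(\delta^2)$. Normalization gives $\rho_*=1+O(\delta^2)$, and so $\mathrm{TV}=O(\delta^2)$.

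For every gap, including unit gaps,

$$\frac{A_y}{R_y^+}\le CN\,\frac{t(y)+1}{v^2}\,vA_y\le\frac{CN}{\delta^2}\sum_{n=y}^{y'-1}\nu(n).$$

Summing over the gaps and applying Lemma A.1 bounds the synchronization rate. ∎

### Theorem 2 (Gibbs under oblivious delays, convex order)

*Proof.* Condition on the schedule, and identify label $k$ with the basis vector $\mathbf e_k$. Select one value $\zeta_i$ from the history of each token, at nonrandom times. We show that, for all $w\in[0,\infty)^N$ and all convex $\Phi$,

$$\mathbb E\,\Phi\Big(\sum_iw_i\zeta_i\Big)\le\mathbb E_\Pi\,\Phi\Big(\sum_iw_iz_i\Big).\tag{14}$$

The theorem is the case of current values and $w\equiv1$. We use induction on the time of the latest selected value with positive weight. If all such values are initial, (14) is an equality.

Otherwise, let $\zeta_i$ be the latest. Given the past, it copies the value $\tilde\zeta_j$ read from token $j$ with probability $1/Z$ for each $j\ne i$. It equals $\mathbf e_k$ with probability $\alpha_k/Z$.

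In the second case, apply the induction hypothesis to $\Phi(w_i\mathbf e_k+\cdot)$, with weight zero on token $i$. In the first case, let $X=\sum_{l\ne i,j}w_l\zeta_l$ and $w'=w_i+w_j$. Convexity gives

$$\Phi(w_i\tilde\zeta_j+w_j\zeta_j+X)\le\frac{w_i}{w'}\Phi(w'\tilde\zeta_j+X)+\frac{w_j}{w'}\Phi(w'\zeta_j+X).$$

Each term on the right uses a single, earlier value of each token. By induction, the right side has expectation at most $\mathbb E_\Pi\Phi(w'z_j+\sum_{l\ne i,j}w_lz_l)$.

Averaging over the cases gives the expectation of $\Phi(\sum_lw_lz_l)$ after one exact Gibbs update of token $i$, started from $\Pi$. That update preserves $\Pi$, which proves (14).

For an arbitrary start, couple the run with one started from $\Pi$, using the same choices of what to copy. Each link in a chain of copies ends the chain with probability $|\alpha|/Z$. Under bounded staleness, the number of links needed to reach the initial state tends to infinity. So the two runs agree with probability tending to one. ∎

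### Theorem 3 (Gibbs under SSP, tempered posterior)

Constants may now depend on all the fixed parameters. Put $H=s+B$, and call the updates with clocks in $(t-H,t]$ *window $t$*. For $t'\le t$ and $e$ in window $t$, let $\mathsf Q_{t,t'}(e,\cdot)$ be the law of the first update with clock at most $t'$ on the lineage of $e$.

**Lemma A.3.** *There is a unique family of probability measures $\mu_t$ on the windows with $\mu_t\mathsf Q_{t,t'}=\mu_{t'}$. For some $\lambda<1$, $\|\mathsf Q_{t,t'}(e,\cdot)-\mu_{t'}\|_1\le C\lambda^{t-t'}$.*

*Proof.* By Assumption 2, the lineages of any two updates in window $t$ each visit a common ancestor with probability at least $M^{-H'}$. So $\mathsf Q_{t,t-H'}$ contracts total variation by a factor $1-M^{-H'}$. Iterating gives existence, uniqueness and the rate. ∎

Set $r_e=\mu_{c(e)}(e)$. By Assumption 1, the limits (3) exist, and the convergence holds in $L^1$ uniformly over the starting clock.

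A lineage chooses its minibatch uniformly at every step. In any interval of clocks, its expected number of visits to minibatch $a$ is therefore $1/M$ times its expected number of visits overall, up to an error of at most one. So the long-run average of $\sum_pr_{p,c}\mathbf 1\{a(p,c)=a\}$ is $\bar r_1/M$.

Write $V(x)=\operatorname{diag}(x)-xx^\top$. We use one classical result.

**Fact.** *Let $\alpha'\in(0,\infty)^K$ and let $\Psi$ be a quadratic polynomial. Define*

$$\mathcal Af=V:\nabla^2f+\langle\alpha'-|\alpha'|x+V\nabla\Psi,\nabla f\rangle.$$

*The only probability measure on the simplex that integrates $\mathcal Af$ to zero for all polynomials $f$ has density proportional to $e^{\Psi(x)}\prod_kx_k^{\alpha'_k-1}$.*

This is Wright's formula [16]. Such a measure is stationary for the Wright–Fisher diffusion by [5, Theorem 8.2.8 and Proposition 4.9.2], and the stationary law is unique [6].

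*Proof of Theorem 3.* Let $x_e$ be the vector of label frequencies that $e$ writes in its minibatch, using the initial labels when $c(e)\le0$. For $c(e)\ge1$, put

$$\tilde x_e=\frac1M\sum_ax_{\phi(e,a)},\qquad\varepsilon_e=x_e-\tilde x_e.$$

*One update.* Let $a=a(e)$, and let $\tilde z_i$ be the visible label of token $i\in a$. Rule (1) draws that token from $u_i+F_i(u_i)$, where

$$u_i=\frac{N\tilde x_e-\tilde z_i+\alpha}Z,\qquad F_i(x)=\frac{V(x)g_i}{1+\langle g_i,x\rangle}.$$

We have $u_i-\tilde x_e=O(1/N)$, and $F_i$ has Lipschitz constant $o(1)$. Assumption 3 gives $\sum_{i\in a}F_i(x)=V(x)\nabla\Lambda_a(x)+o(1)$ uniformly in $x$. Hence, conditionally on the schedule and the earlier clocks,

$$N\,\mathbb E\varepsilon_e=\big(\tilde x_e-x_{\phi(e,a)}\big)+\alpha-|\alpha|\tilde x_e+MV(\tilde x_e)\nabla\Lambda_a(\tilde x_e)+o(1),\tag{15}$$

$$N\operatorname{Cov}\varepsilon_e=MV(\tilde x_e)+o(1),\qquad\mathbb E\|\varepsilon_e\|^4=O(N^{-2}).\tag{16}$$

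The errors are uniform, and updates at the same clock are conditionally independent.

*A reference sequence.* Define $Y_t=\sum_e\mu_t(e)x_e$. The measure $\mu_{t-1}$ is obtained from $\mu_t$ by moving the mass at clock $t$ one step along the lineage. Therefore

$$Y_t-Y_{t-1}=\sum_pr_{p,t}\,\varepsilon_{p,t}.\tag{17}$$

Unrolling $x_e=\tilde x_e+\varepsilon_e$ gives, for $e$ in window $t$,

$$x_e=\sum_{e':\,1\le c(e')\le t}\mathsf Q_{t,c(e')}(e,e')\,\varepsilon_{e'}+\sum_{e'}\mathsf Q_{t,0}(e,e')\,x_{e'}.$$

The same formula holds for $Y_t$ with $\mu$ in place of $\mathsf Q$. Lemma A.3 and (16) thus give

$$\|x_e-Y_t\|_{L^2}\le C(N^{-1/2}+\lambda^t).\tag{18}$$

In particular, the views and the true frequencies are close to $Y_t$, and the first bracket in (15) is negligible.

*Averaging.* Let $f$ be a polynomial. Taylor's formula and (15)–(18) give

$$N\,\mathbb E[f(Y_t)-f(Y_{t-1})]=\mathbb E\sum_{e:\,c(e)=t}\Big[r_e\big\langle\alpha-|\alpha|x+MV\nabla\Lambda_{a(e)},\nabla f\big\rangle+\frac M2r_e^2\,V:\nabla^2f\Big]_{x=Y_{t-1}}+o(1)+O(\lambda^t).$$

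Average over $t\le T_N$. The left side telescopes to $O(N/T_N)\to0$.

On the right, split time into intervals of $L$ clocks. Within an interval, $Y$ changes by $O(LN^{-1/2})$ in $L^2$, so it may be held fixed. Let $N\to\infty$ and then $L\to\infty$. The coefficients are replaced by their long-run averages. Every subsequential limit $\sigma$ of the time-averaged law of $Y_t$ therefore satisfies

$$\int\Big[\bar r_1\big\langle\alpha-|\alpha|x+V\nabla\Lambda,\nabla f\big\rangle+\frac{M\bar r_2}2V:\nabla^2f\Big]d\sigma=0.$$

Divide by $M\bar r_2/2$ and apply the Fact with $\alpha'=\beta\alpha$ and $\Psi=\beta\Lambda$. This gives $\sigma=\Pi_\beta$. Compactness of the simplex and (18) yield the stated convergence.

Under the exact posterior, $\theta$ has density proportional to $\prod_k\theta_k^{\alpha_k-1}\prod_i(1+\langle g_i,\theta\rangle)$, so its law converges to $\Pi_1$. Given $\theta$, the labels are independent with laws $\theta+o(1)$. Their frequencies therefore have the same limit. ∎

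*Proof of Corollary 6.* A copying update draws from $(N\tilde x_e-\tilde z_i)/(N-1)$, so it contributes only the negligible bracket in (15). Dilution thus multiplies the other drift terms by $1/\beta$ and leaves (16) unchanged. The proof above then ends with $\alpha'=\alpha$ and $\Psi=\Lambda$. ∎

### Theorem 4 (Gibbs under SSP, the temperature)

*Proof.* The quantity $\bar r_1$ is the mean number of lineage steps per clock. At lag $d$, a worker's $B$ visible minibatches have ages $d+1,\dots,d+B$. Each step therefore has conditional mean length at most $s+(B+1)/2$, and optional stopping gives

$$\bar r_1\ge\frac2{B+1+2s}.\tag{19}$$

*Upper bound.* Cauchy–Schwarz gives $\bar r_2\ge\bar r_1^2/P$. So $\beta\le2/(B\bar r_1)\le1+(2s+1)/B$.

*Lower bound.* Run two independent lineages from the distant future. Always advance the one at the later clock, and advance the first one in a tie.

Per clock, the two lineages take $2\bar r_1$ steps on average. There is one step from a tie for each clock that both visit. By Jensen's inequality, such steps occur at rate at least $\bar r_1^2$.

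Shared updates occur at rate $\bar r_2$. Each arises when a step that is not from a tie lands on the other lineage's position. This has conditional probability at most $1/M$, because the step must choose that update's minibatch. Hence

$$M\bar r_2\le2\bar r_1-\bar r_1^2.$$

With (19), this gives $\beta\ge2/(2-\bar r_1)\ge1+1/(B+2s)$.

*Formula (4).* Suppose every update is read $M$ times. For $c(e)\le t$, let $\hat\mu_t(e)$ be $1/M$ times the number of updates after clock $t$ that read $e$. Then $\hat\mu_t(e)=1$ when $c(e)=t$. It follows that $\hat\mu_t\mathsf Q_{t,t-1}=\hat\mu_{t-1}$. So the total mass of $\hat\mu_t$ is a constant $m_0$, and Lemma A.3 gives $r_e=1/m_0$ for all $e$.

There are $PM$ reads per clock, and a read of age $G$ is counted in $\hat\mu_t$ for $G$ values of $t$. Averaging over $t$ gives $m_0=P(\bar d+(B+1)/2)$. Thus $\beta=2m_0/M=1+(2\bar d+1)/B$.

*The table.* In the first schedule every update is read $M$ times and $\bar d=s/2$, so (4) applies. In the second, $r_e=1/P$ at clocks divisible by $P$, and $r_e=0$ otherwise. In the third, only the updates $(q,c)$ with $c\equiv q\pmod P$ are read. The lineage takes steps uniform on $\{1,\dots,P\}$ among them, so each has $r_e=2/(P+1)$. Substituting in (3) gives the stated values. ∎
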